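\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\cQ{\mathcal{Q}}
\def\cL{\mathcal{L}}
\def\cW{\mathcal{W}}
\def\cF{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{The Long Horizon Barrier Saturates:\\ Passive Reinforcement Learning with Only a Low-Rank $Q^*$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the optimal action-value function $Q^*$ of an MDP is an incoherent matrix of rank $d$, and let $n=|S|+|A|$. Known methods that use only this structure need a number of samples linear in $n$ but exponential in the horizon $H$. Sam, Chen and Yu removed the exponential factor by using a generative model together with a suboptimality gap or further low-rank assumptions. We determine what low rank of $Q^*$ alone is worth when the data are collected passively, for MDPs whose transition probabilities are $O(1/|S|)$. In this class the exponential growth is unavoidable, but it stops at horizon about $\sqrt{\log n/\log d}$. At constant accuracy, for $|S|=|A|$, $\log^3 n\le d\le n$ and $3\le H\le d$, the minimax sample complexity is
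\[
n\cdot\exp\Big(\Theta\big(\min\{H\log d,\ \sqrt{\log n\,\log d}\,\}\big)\Big).
\]
The lower bound holds for every non-adaptive sampling scheme. The upper bound uses only transitions from uniformly random state-action pairs. For every rank $d=n^{o(1)}$ and bounded incoherence, it yields an $\eps$-optimal policy from $n^{1+o(1)}\mathrm{poly}(H)/\eps^2$ samples, up to logarithmic factors, at any horizon or discount factor. It needs no simulator, gap, anchor set or bound on the condition number. The guarantee is statistical: the algorithm runs in exponential time.
\end{abstract}

\section{Introduction}

Learning a near-optimal policy in a general Markov decision process (MDP) takes a number of samples proportional to the number $|S||A|$ of state-action pairs \cite{azar}. In many control problems, however, the optimal action-value function $Q^*$ is close to a matrix of low rank \cite{yang}. An incoherent matrix of small rank can be recovered from a number of random entries that is far below its size \cite{candes}, and it has only about $dn$ degrees of freedom, where $d$ is the rank and $n=|S|+|A|$. It is natural to ask for the same conclusion in reinforcement learning (RL). \emph{Do about $n$ random transitions determine a near-optimal policy when $Q^*$ has low rank?}

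\para{The Long Horizon Barrier.}
A transition gives an unbiased sample of an entry of $Q_h^*$ only if the next value function is known. Completing the matrix from biased samples multiplies the bias, and this happens at every step. The bound of Shah, Song, Xu and Yang \cite{shah} is therefore exponential in $H$, and in the discounted setting it requires a small discount factor.

Sam, Chen and Yu \cite{sam} exhibited a two-state MDP in which exponential growth cannot be avoided by a learner who is forbidden to observe one entry. They then obtained polynomial bounds by assuming a suboptimality gap, low rank of $Q^\pi$ for all near-optimal $\pi$, or a low-rank kernel and reward. Each of these assumptions provides unbiased samples of an exactly low-rank matrix. Their algorithms query a generative model, and they identify this as a limitation.

\para{Our Contributions.}
We assume low rank of $Q^*$ only, and we use passively collected data. The rewards and the kernel may have full rank. Our one condition on the dynamics is a classical one from approximate dynamic programming: transition probabilities are at most $C/|S|$. Without some such condition, passive learning needs $\Omega(n^2)$ samples at long horizons (Section~\ref{sec:asm}).

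First, we show that $n^{1+o(1)}\mathrm{poly}(C,H)/\eps^2$ uniformly random transitions suffice when the rank and incoherence are $n^{o(1)}$ (Theorem~\ref{thm:long}). When $|S|$ and $|A|$ are comparable, almost every state-action pair then goes unobserved, yet the policy is $\eps$-optimal at every state. The result covers every discount factor below one. The algorithm keeps a list of candidates for $Q_h^*$. Each round multiplies the error of the best candidate by a fixed factor, but divides the \emph{logarithm} of the list size by a much larger one. After about $\sqrt{\log n}$ rounds the lists are short enough to be tested directly, whatever the horizon.

Second, we show that the overhead $\exp(\Theta(\sqrt{\log n\log d}))$ of this method is necessary (Theorem~\ref{thm:lb}). No entry is forbidden in our lower bound. It applies to every scheme that chooses its queries before seeing the answers, including the row-and-column sampling of low-rank value iteration \cite{shah,sam}. Hence no such scheme achieves $\tilde O(n\,\mathrm{poly}(d,H))$. Table~\ref{tbl} compares the bounds.

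\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Assumption besides low-rank $Q^*$ & Data & Samples\\
\hline
Bounded density (Theorem~\ref{thm:long}) & uniformly random & $n\,e^{O(\sqrt{\log n\log 2d})}\,\mathrm{poly}(d,C,H)/\eps^2$\\
None (Theorem~\ref{thm:short}) & uniformly random & $n\,(2d)^{O(H)}/\eps^2$\\
Bounded density (Theorem~\ref{thm:lb}) & any passive scheme & at least $n\,e^{\Omega(\min\{H\log d,\sqrt{\log n\log d}\})}$\\
\hline
Constant horizon \cite{shah} & generative model & $nd^5/\eps^2$\\
Suboptimality gap $\Delta$ \cite{sam} & generative model & $nd^3H^4/\Delta^2$\\
Low-rank kernel and reward \cite{sam} & generative model & $nd^3H^5/\eps^2$\\
\hline
\end{tabular}
\caption{Sample complexity bounds, with logarithms omitted and incoherence treated as a constant. The last three rows also treat the condition number as a constant.}
\label{tbl}
\end{table}

\section{Related Work}

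\para{Low Rank in States and Actions.}
The closest works are \cite{shah,sam}. Stojanovic, Jedra and Proutiere \cite{stojanovic} replace incoherence by a spikiness condition. They use adaptive rollouts and assume that $Q^\pi$ has low rank for every deterministic policy. Xi, Yu and Chen \cite{xi} study offline data with partial coverage, under a low-rank kernel and reward. In both papers the matrices being completed have low rank regardless of earlier errors.

\para{Realizability of $Q^*$.}
Bounded transition densities were used by Munos \cite{munos}. Under this condition, Xie and Jiang \cite{xie} showed that offline data suffice whenever $Q^*$ lies in a known finite class. Mhammedi, Foster and Rakhlin \cite{mhammedi} obtain related results with a local simulator. These bounds multiply the log-size of the class by a coverage coefficient that is at least $|A|$. For rank-$d$ matrices the product exceeds $|S||A|$. Our last step is a variant of the pairwise tournament of \cite{xie}. The new ingredient is the reduction of the log-size from about $dn$ to a quantity polylogarithmic in $n$.

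\para{Lower Bounds.}
Error amplification under linear realizability, and the use of nearly orthogonal features to produce it, appear in \cite{weisz,wang}. Transitions into hidden random sets of states are used in \cite{foster}. Those bounds concern the dimension or size of a function class. Here the learner can afford to visit every state and every action many times. Our calculation uses the perturbations of the uniform distribution from \cite{paninski} and the second moment method for mixtures \cite{ingster}.

\section{Preliminaries}

A finite-horizon MDP has finite sets $S$ and $A$, kernels $P_h$, and random rewards in $[0,1]$ with means $r_h$, for $h\in[H]$. For a matrix $Q\in\R^{S\times A}$ let $V_Q(s)=\max_aQ(s,a)$, and let $\pi_Q$ be a fixed greedy policy. The optimal values satisfy
\[
Q_h^*=r_h+\gamma P_hV^*_{h^+},\qquad V^*_h=V_{Q_h^*},
\]
with $\gamma=1$, $h^+=h+1$ and $Q^*_{H+1}=0$. The same notation describes a discounted MDP. There we have a single index $h=h^+$, a discount $\gamma<1$, and $H=1/(1-\gamma)$. In both cases $0\le Q_h^*\le H$.

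A policy is $\eps$-optimal if $V_h^\pi(s)\ge V_h^*(s)-\eps$ for all $s$ and $h$. If $\|Q_h-Q_h^*\|_\infty\le\eps/(2H)$ for all $h$, the greedy policy loses at most $\eps/H$ per step, so it is $\eps$-optimal.

A query $(s,a,h)$ returns an independent reward and next state. A learner is \emph{passive} if it chooses all of its queries, possibly at random and with repetitions, before seeing any response. A \emph{uniform sample} at step $h$ is a query at a uniformly random pair together with its response. A \emph{batch of size $N$} consists of $N$ independent uniform samples for each $h$.

\para{Notation.}
We write $n=|S|+|A|$. Inner products and matrix-vector products are averages. For example, $\ip{w}{X}=\E_{s,a}[w(s,a)X(s,a)]$ and $(Xy)(s)=\E_a[X(s,a)y(a)]$, with $s$ and $a$ uniform. Likewise $\|w\|_1=\E_{s,a}|w(s,a)|$. A matrix of rank $d'$ has a singular value decomposition (SVD) $Q(s,a)=\sum_{i\le d'}\sigma_iu_i(s)v_i(a)$, with $(u_i)$ and $(v_i)$ orthonormal in this sense. It is \emph{$\mu$-incoherent} if $\sum_iu_i(s)^2\le\mu d'$ and $\sum_iv_i(a)^2\le\mu d'$ for all $s$ and $a$. A set is \emph{$\eta$-separated} if distinct members differ by more than $\eta$ in the entrywise norm $\|\cdot\|_\infty$.

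\section{Information Theoretic Lower Bound}\label{sec:lb}

Let $n$ be a sufficiently large power of two. Put $m=n/4$ and $|S|=|A|=2m$, and suppose that $\log^3n\le d\le n$ and $H\ge3$. Let $b$ be the largest power of two with $b\le d^{1/24}$. Define
\[
J=\min\Big\{H-2,\ \Big\lfloor\sqrt{\tfrac{\log n}{\log d}}\Big\rfloor\Big\},\qquad t=b^J,\qquad \omega_j=\frac{b^{6(j-J)}}{12},
\]
together with $\ell_0=m/2$ and $\ell_j=t^{7(J+1-j)}$ for $j\in[J]$. Since $d^{J^2}\le n$, we have
\begin{equation}\label{eq:sizes}
t\le n^{1/24},\qquad \ell_1\le n^{7/24},\qquad \ell_{j-1}\ge t^7\ell_j .
\end{equation}

We call step $H-j$ \emph{level $j$}. For $0\le j\le J$ let $G_j$ be the binary vector space with $\ell_j$ elements. At level $j$, divide $S$ into $4\ell_j$ equal cells indexed by $(g,x_1,x_2)\in G_j\times\{\pm1\}^2$. We call $g$ the \emph{group} of a state. Each group will carry a hidden sign $\theta_j(g)$. For $|\lambda|\le1$, the \emph{$\lambda$-tilt} at level $j$ is the distribution
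\[
P_j^\lambda(s)=\big(1+\lambda\,\theta_j(g)\,x_1x_2\big)/|S|\qquad\text{for $s$ in cell }(g,x_1,x_2).
\]
The group of a state is uniform under every tilt. Unless stated otherwise below, the reward is $1/2$ and the next state is uniform. All random choices are independent.

\para{Level $0$.} The signs $\theta_0(g)$ are uniform. In cell $(g,x_1,x_2)$ the reward is Bernoulli with mean $\frac12+\omega_0\theta_0(g)x_1x_2$.

\para{Level $j\in[J]$.} Let $k=\lceil72b^{12}\log n\rceil$. Fix characters $\psi_1,\dots,\psi_k$ of $G_j$ whose average $\varphi$ satisfies $|\varphi(g)|\le1/(6b^6)$ for all $g\ne0$. Such characters exist because a random choice fails at a given $g$ with probability at most $2/n$, by Hoeffding's inequality. Let $\Psi$ be the set of distinct functions among $1$, $\psi_l(g)$, $\psi_l(g)x_1$ and $\psi_l(g)x_2$, for $l\in[k]$.

Half of the actions are \emph{auxiliary}. They are divided as evenly as possible among the reward functions $\frac14(1\pm\psi)$, $\psi\in\Psi$. The other $m$ actions are \emph{main} actions. Each \emph{label} $(g,i)\in G_j\times\{1,2\}$ draws a uniform main action $a(g,i)$ and a uniform sign $\xi(g,i)$. We set $\theta_j(g)=-\xi(g,1)\xi(g,2)$. For $s$ in cell $(g',x_1,x_2)$ define
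\[
f_{g,i}(s)=2\omega_j\,\varphi(g+g')\,\big(2+\xi(g,i)x_i\big).
\]
If $g'=g$, action $a(g,i)$ has reward $\frac12+f_{g,i}(s)$ at $s$. If $g'\ne g$, its next state is drawn from $P_{j-1}^\lambda$ with $\lambda=f_{g,i}(s)/\omega_{j-1}$. The bound on $\varphi$ gives $|\lambda|\le1$.

\para{Level $J+1$.} One uniformly chosen action $a^*$ draws its next state from $P_J^1$.

\medskip
The instance is \emph{valid} if no two labels at the same level draw the same action. By \eqref{eq:sizes}, this has probability $1-O(\ell_1^2/m)=1-o(1)$. In an invalid instance, a shared action follows one of the labels that drew it.

\begin{lemma}\label{lem:values}
A valid instance has rewards in $[0,1]$ and transition probabilities at most $2/|S|$. Each $Q_h^*$ has rank at most $d$, is $100$-incoherent, and has condition number at most $8H\sqrt d$. At level $J+1$, action $a^*$ is better than every other action by $1/12$ in every state.
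\end{lemma}

Consider a random sign vector $\theta$, random data $Z$ and a random set of groups $X$. We call $(\theta,Z,X)$ \emph{concealing} if, given $Z$, $X$ and $\theta|_X$, the remaining coordinates of $\theta$ are independent uniform signs.

\begin{lemma}\label{lem:conceal}
Fix a list of at most $mt$ queries, and let $Z_j$ be the responses at levels $0,\dots,j$. Shared actions can be resolved so that the following holds for $0\le j\le J$. There is a concealing triple $(\theta,Z,X)$ with $\E|X|\le3t^{-4}\ell_j$ such that the laws of $(\theta_j,Z_j)$ and $(\theta,Z)$ are within total variation distance $5j/t$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:values} and~\ref{app:conceal}.

\begin{theorem}\label{thm:lb}
Let a passive learner make at most $\frac n4\,(d^{1/24}/2)^J$ queries. Then on some valid instance, it returns a $\frac1{25}$-optimal policy with probability less than $1/2$.
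\end{theorem}

\begin{proof}
The number of queries is at most $mt$. Draw the instance as above and condition on the learner's internal randomness, which fixes the queries. Let $\hat a$ be the most likely action of the returned policy at a fixed state of level $J+1$. By Lemma~\ref{lem:values}, success on a valid instance requires $\hat a=a^*$.

Replace $(\theta_J,Z_J)$ by the pair $(\theta,Z)$ of Lemma~\ref{lem:conceal}. This costs at most $5J/t$ in total variation. By Markov's inequality, $a^*$ is queried more than $t^3$ times at level $J+1$ with probability at most $t^{-2}$. Otherwise, the groups of the resulting next states are distinct and lie outside $X$, except with probability $t^6/\ell_J+3t^3t^{-4}=4/t$. In that case the signs of these groups are independent and uniform given $Z$. The next states are then uniform within their groups, as they would be without a tilt.

So the joint law of $a^*$ and the responses is within $5(J+1)/t$ of a law under which they are independent. It follows that $\P(\hat a=a^*)\le1/|A|+5(J+1)/b^J=o(1)$. Average over the learner's randomness. Since the instance is valid with probability $1-o(1)$, the claim follows.
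\end{proof}

Each level multiplies the hidden signal by $b^6$, so $J$ levels hide it from $t=b^J$ samples per action. To remain hidden, each level must also have $t^7$ times fewer groups than the level below. The states run out when $b^{7J^2}$ is polynomial in $n$, which is the source of the square root. Our algorithm shows that every instance with bounded transition density faces the same constraint.

\section{Assumptions}\label{sec:asm}

\begin{assumption}[Low-rank $Q^*$]\label{asm:rank}
Each $Q_h^*$ has rank at most $d$ and is $\mu$-incoherent.
\end{assumption}

\begin{assumption}[Bounded transition density]\label{asm:density}
$P_h(s'|s,a)\le C/|S|$ for all $h$, $s$, $a$ and $s'$.
\end{assumption}

The learner knows $d$, $\mu\ge1$ and $C$. It knows nothing about the singular vectors or singular values.

\para{Discussion of Assumptions.}
Assumption~\ref{asm:rank} is the weakest low-rank assumption of \cite{sam}, together with the incoherence used there to sample anchors. Assumption~\ref{asm:density} holds for a uniform discretization of a continuous system whose transition densities are bounded, and $C$ then does not depend on the mesh. It allows all $|S||A|$ transition laws to be unrelated. It excludes deterministic dynamics, and it neither implies nor follows from the stronger assumptions of \cite{sam}.

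Assumption~\ref{asm:density} cannot simply be dropped. Take the two-state example of \cite[Section 4]{sam}, which has signed rewards. Replace its first state and its first action by $n/2-1$ copies each, and give its second state and second action random names. Then $Q^*$ still has rank one and bounded incoherence. A passive learner with $N$ queries meets the entry forbidden in that example with probability $O(N/n^2)$. It sees $O(N/n)$ terminal rewards at the second state on average. The $\Omega(4^H)$ bound proved there thus gives $N=\Omega(\min\{n4^H,n^2\})$ for success probability $0.95$.

\section{Algorithm}

Put $M=\mu d$. Let $\cQ$ be the set of $\mu$-incoherent matrices of rank at most $d$ with entries in $[0,H]$. Fix an SVD for each $Q\in\cQ$, padded to $d$ terms with $\sigma_i=0$, $u_i=0$ and $v_i=0$.

The algorithm uses the data only through weighted Bellman backups. For a batch of size $N$, a weight $w\in\R^{S\times A}$ and a function $f:S\to[0,H]$, let
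\[
\hat T_h(w,f)=\frac1N\sum_{(s,a,r,s')\text{ at step }h}w(s,a)\big(r+\gamma f(s')\big),\qquad T_h(w,f)=\ip{w}{r_h+\gamma P_hf}.
\]
The first quantity is an unbiased estimate of the second. We use two kinds of weights. The \emph{row probes} and \emph{column probes} of $Q\in\cQ$ are
\[
w^Q_{i,s_0}(s,a)=\frac{|S|\,\mathbf 1[s=s_0]\,v_i(a)}{\sqrt M},\qquad
w^Q_{i,a_0}(s,a)=\frac{|A|\,\mathbf 1[a=a_0]\,u_i(s)}{\sqrt M},
\]
for $i\in[d]$, $s_0\in S$ and $a_0\in A$. The \emph{comparison weights} of an ordered pair $(Q,Q')$ are
\[
w(s,a)=|A|\,\mathbf 1[a=\pi_Q(s)]\,\mathbf 1[V_Q(s)-V_{Q'}(s)>z],\qquad z\in\R .
\]
A pair has at most $n$ distinct comparison weights. All of these weights satisfy $\|w\|_\infty\le n$ and $\|w\|_1\le1$.

\subsection{Formal Algorithm Statement}

We call the method Low Rank List Iteration (LR-LI).

\para{Hyperparameters:} For $\eps,\delta\in(0,1)$ and a large absolute constant $c_0$, let
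\[
K=31M^{3/2},\qquad R=1+\Big\lceil\sqrt{\log n/\log K}\Big\rceil,\qquad \Lambda=c_0\log\frac{nHK^R}{\eps\delta}.
\]
A phase with radius $B$ uses $\eta=B/(100M^2H)$, $\eta_j=\eta K^{j-R}$ and $\beta=\eta/C$. Its batch sizes, rounded up, are
\[
N_1=\frac{88\,nH^2d\Lambda K^R}{\eta_0^2},\qquad N_2=\frac{c_0\,nH^2\cdot CM^9H^2\Lambda^2}{\beta^2}.
\]

\noindent{\bf Initialize:} $\bar Q_h=0$ for all $h$. In the finite-horizon case, every list at step $H+1$ is $\{0\}$.

\medskip\noindent
For $B=H,H/2,H/4,\dots$, as long as $B>\eps/(2H)$:
\begin{itemize}
\item {\bf Step 1 (Enumerate):} For each $h$, let $\cL_h^0$ be a maximal $\eta_0$-separated subset of $\{Q\in\cQ:\|Q-\bar Q_h\|_\infty\le B\}$.
\item {\bf Step 2 (Filter and thin):} For $j=0,\dots,R-1$, take a new batch of size $N_1$. A matrix $Q\in\cL_h^j$ \emph{survives} if some $Q'\in\cL^j_{h^+}$ satisfies
\[
\big|\ip wQ-\hat T_h(w,V_{Q'})\big|\le3\eta_j\qquad\text{for every probe $w$ of $Q$.}
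\]
Let $\cL_h^{j+1}$ be a maximal $(\eta_{j+1}-\eta_j)$-separated set of survivors.
\item {\bf Step 3 (Select):} Take a new batch of size $N_2$. Let $\cW_h$ contain the probes of all members of $\cL_h^R$ and the comparison weights of all ordered pairs of members. Replace $(\bar Q_h)$ by any sequence $Q_h\in\cL_h^R$ such that
\[
\big|\ip w{Q_h}-\hat T_h(w,V_{Q_{h^+}})\big|\le2\eta\|w\|_1+\beta\qquad\text{for all $h$ and all }w\in\cW_h .
\]
\end{itemize}
Return $(\bar Q_h)$ and its greedy policy. If a required choice does not exist, return anything.

\subsection{Matrix Estimation Subroutine}\label{sec:ME}

For short horizons, one candidate per step is enough. The following subroutine takes a function $f:S\to[0,H]$ and an accuracy $\zeta$. It uses two independent sets of $O(nH^2\zeta^{-2}\log(ndH/\delta))$ uniform samples at step $h$.

Using the first set, let $\cQ'$ consist of those $Q\in\cQ$ with $|\ip wQ-\hat T_h(w,f)|\le2\zeta$ for every weight $w=xy^\top$ with $x\in\{\pm1\}^S$ and $y\in\{\pm1\}^A$. Choose any $\tilde Q\in\cQ'$. Using the second set, return any $Q\in\cQ'$ that satisfies the same inequality for every probe of $\tilde Q$.

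\section{Main Results}

\begin{theorem}\label{thm:long}
Let a finite-horizon or discounted MDP satisfy Assumptions~\ref{asm:rank} and~\ref{asm:density}. With probability at least $1-\delta$, LR-LI returns an $\eps$-optimal policy and estimates with $\max_h\|\bar Q_h-Q_h^*\|_\infty\le\eps/(2H)$. The number of uniform samples it uses is
\[
\tilde O\left(\frac{n\,(\mu d)^{14}}{\eps^2}\Big(C^3H^9+H^7\exp\big(7\sqrt{\log n\,\log(2\mu d)}\big)\Big)\right).
\]
\end{theorem}

The exponential factor does not depend on $H$, $C$ or $\eps$. It is $n^{o(1)}$ whenever $\mu d=n^{o(1)}$. We have not optimized the polynomial factors.

\begin{theorem}\label{thm:short}
Let a finite-horizon MDP satisfy Assumption~\ref{asm:rank}. Backward induction with the subroutine of Section~\ref{sec:ME} returns an $\eps$-optimal policy with probability at least $1-\delta$ from $\tilde O\big(nH^4(60\mu^4d^4)^{2H}/\eps^2\big)$ uniform samples.
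\end{theorem}

Theorem~\ref{thm:short} is the counterpart for uniform samples of the bound in \cite{shah}. It is proved in Appendix~\ref{app:short}.

\subsection{Discussion of Optimality}

Consider finite-horizon MDPs with $|S|=|A|=n/2$ that satisfy both assumptions with $\mu=100$ and $C=2$. Let $N^*(n,d,H)$ be the least number of queries with which a passive learner returns a $\frac1{25}$-optimal policy with probability at least $2/3$ on each of them.

\begin{corollary}
For all sufficiently large powers of two $n$, and uniformly over $\log^3n\le d\le n$ and $3\le H\le d$,
\[
\log\frac{N^*(n,d,H)}{n}=\Theta\Big(\min\big\{H\log d,\ \sqrt{\log n\,\log d}\big\}\Big).
\]
The upper bound is attained by uniform samples.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lb} gives the lower bound, because $J\ge\frac13\min\{H,\sqrt{\log n/\log d}\}$. Theorems~\ref{thm:long} and~\ref{thm:short} give the upper bound. Their polynomial and logarithmic factors are $d^{O(1)}$, and $\log d$ is at most the minimum in the statement.
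\end{proof}

Thus a designed sampling pattern can improve on uniform sampling by at most a constant factor in the exponent. The lower bound makes no claim about adaptive learners, or about ranks below $\log^3n$.

\subsection{Proof Sketch}

Theorem~\ref{thm:long} rests on three lemmas, which are proved in Appendices~\ref{app:stable}--\ref{app:select}. The first says that probes determine a matrix stably, whatever its condition number. Define the \emph{signature} of $Q\in\cQ$ to be $\mathrm{sig}(Q)=(\ip{w^Q_{i,x}}{Q})_{i\in[d],\,x\in S\sqcup A}$.

\begin{lemma}\label{lem:stable}
Let $Q,Q'\in\cQ$.
\begin{enumerate}
\item[(a)] $\|Q-Q'\|_\infty\le3M^{3/2}\|\mathrm{sig}(Q)-\mathrm{sig}(Q')\|_\infty$.
\item[(b)] If $|\ip w{Q-Q'}|\le\zeta$ for all probes $w$ of $Q$ and of $Q'$, then $\|Q-Q'\|_\infty\le3M^2\zeta$.
\end{enumerate}
\end{lemma}

The second lemma is the main step.

\begin{lemma}\label{lem:compress}
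Suppose that a phase starts with $\|\bar Q_h-Q_h^*\|_\infty\le B$ for all $h$. With probability at least $1-e^{-\Lambda}$, each list $\cL_h^R$ contains a matrix within $\eta$ of $Q_h^*$, and $\log|\cL_h^R|=O(CM^9H^2\Lambda^2)$.
\end{lemma}

To see why, suppose that the lists have log-size $L$. The signature of a survivor is close to a vector of empirical backups. By Assumption~\ref{asm:density}, the corresponding \emph{population} vectors have a cover whose log-size is polylogarithmic in $n$. The empirical vectors need not be entrywise close to the population ones, since there are far fewer than $L$ samples per row. But each row or column with a large deviation costs a factor $e^{-\tau}$ in probability, where $\tau$ is proportional to the number of samples per row. So no candidate has more than about $L/\tau$ such deviations for each singular vector. Recording them describes the survivor in about $L/\tau$ bits, up to factors of $d$ and logarithms.

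After $R$ rounds the radius has grown by $K^R$ and the log-size has fallen by about $\tau^R$. Taking $\tau\approx K^R$ and $K^{R^2}\approx n$ balances the two effects.

\begin{lemma}\label{lem:select}
Suppose that the conclusion of Lemma~\ref{lem:compress} holds. With probability at least $1-e^{-\Lambda}$, Step~3 finds a sequence, and it satisfies $\|Q_h-Q_h^*\|_\infty\le B/2$ for all $h$.
\end{lemma}

The comparison weights test the Bellman equation directly at greedy actions, so errors add over the horizon and do not multiply. A $1/|A|$ fraction of the samples falls on any given greedy policy. This is enough once the lists are short.

\para{Inductive Argument for Theorem~\ref{thm:long}.}
The hypothesis of Lemma~\ref{lem:compress} holds for $B=H$. By Lemmas~\ref{lem:compress} and~\ref{lem:select}, each phase establishes it for the next one, except with probability $2e^{-\Lambda}$. There are $O(\log(2H/\eps))$ phases, so the total failure probability is at most $\delta$. The last phase leaves an error of at most $\eps/(2H)$.

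\para{Sample Complexity Calculation.}
A phase uses at most $H(RN_1+N_2)$ samples. Since $B>\eps/(2H)$, this is
\[
\tilde O\big(n(M^5K^{3R}H^7+C^3M^{13}H^9)/\eps^2\big).
\]
Finally, $K^{3R}\le K^6\exp(3\sqrt{\log n\log K})$, $K^6=O(M^9)$ and $\log K\le5\log(2M)$. This proves Theorem~\ref{thm:long}.

\subsection{Extension to Trajectory Data}

Uniform samples can be extracted from ordinary episodes.

\begin{corollary}
In the finite-horizon setting of Theorem~\ref{thm:long}, suppose that playing uniformly random actions visits each state at each step with probability at least $c/|S|$. Let $N$ be the number of samples LR-LI uses per step. Then $\lceil4N/c\rceil$ such episodes yield an $\eps$-optimal policy with probability at least $1-2\delta$.
\end{corollary}

\begin{proof}
Attach to each $(s,h)$ an independent infinite stack of i.i.d.\ triples, each consisting of a uniform action, its reward and its next state. Generate the episodes by reading these stacks in order. Separately, draw $N$ uniform states for each $h$, and serve them in order from the tops of the same stacks. This produces independent uniform samples. By Chernoff bounds, with probability at least $1-\delta$ they use at most $2N/|S|$ triples from each stack, and the episodes reveal at least that many.
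\end{proof}

\section{Conclusion}

When transition densities are bounded, low rank of $Q^*$ alone reduces the cost of learning from random transitions from $|S||A|$ to $(|S|+|A|)^{1+o(1)}$, with polynomial dependence on the horizon. For passive data the long horizon barrier exists, and its total height is $\exp(\Theta(\sqrt{\log n\log d}))$. We do not know whether a polynomial-time algorithm can attain this bound. The constant in the exponent and the exact behavior at very small rank also remain open.

\appendix

\section{Proof of Lemma \ref{lem:values}}\label{app:values}

We have $|f_{g,i}|\le6\omega_j\le1/2$, so all rewards lie in $[0,1]$. Every tilt is bounded by $2/|S|$.

\para{Values.} Write $Q^{(j)}$ and $V^{(j)}$ for the optimal values at level $j$. We show by induction on $j\le J$ that there are constants $c_j\ge1/2$ with
\begin{equation}\label{eq:tilt}
\textstyle\sum_sP_j^\lambda(s)V^{(j)}(s)=c_j+\lambda\omega_j .
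\end{equation}
At level $0$ this holds with $c_0=1/2$. Suppose it holds at level $j-1$. Then the column of $Q^{(j)}$ is
\begin{itemize}
\item $c_{j-1}+\frac12+f_{g,i}$ for the action $a(g,i)$,
\item $c_{j-1}+\frac12$ for any other main action,
\item $c_{j-1}+\frac14(1\pm\psi)$ for an auxiliary action.
\end{itemize}
On group $g$ we have $f_{g,i}\ge2\omega_j$. Outside it, $|f_{g,i}|\le\omega_{j-1}\le\omega_j$. So the best action in group $g$ is $a(g,1)$ or $a(g,2)$. Put $z_i=\xi(g,i)x_i$. Since $2\max(z_1,z_2)=1+z_1+z_2-z_1z_2$,
\[
V^{(j)}=c_{j-1}+\tfrac12+\omega_j\big(5+z_1+z_2+\theta_j(g)x_1x_2\big).
\]
This gives \eqref{eq:tilt} with $c_j=c_{j-1}+\frac12+5\omega_j$. In particular $Q^{(J+1)}(s,a)=c_J+\frac12+\frac1{12}\mathbf 1[a=a^*]$.

\para{Rank and incoherence.} At level $0$ and at all levels above $J$, the matrix has rank one and positive entries within a factor of two of each other. It is therefore $4$-incoherent.

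Now let $j\in[J]$ and $D=|\Psi|\le3k+1$. Since $k=O(d^{5/6})$, we have $D\le\min\{d,m/2\}$ for large $n$. The members of $\Psi$ are distinct characters of $G_j\times\{\pm1\}^2$, so they are orthonormal. Their span contains every column of $Q^{(j)}$, because $\psi_l(g+g')=\psi_l(g)\psi_l(g')$.

Let $y_a\in\R^D$ be the coefficient vector of column $a$, and let $e$ be that of the function $1$. Put $\alpha=c_{j-1}+\frac14$. Each of the $2D$ auxiliary reward functions is used by at least a $1/(8D)$ fraction of the actions. Summing over both signs cancels the cross terms, so with the ordinary Euclidean structure on $\R^D$,
\[
\Gamma:=\E_a[y_ay_a^\top]\succeq\frac{\alpha^2}{4}ee^\top+\frac1{64D}I .
\]
The squared singular values of $Q^{(j)}$ are the eigenvalues of $\Gamma$. Hence the rank is $D$ and the condition number is at most $8H\sqrt D$. The column space is the span of $\Psi$, so $\sum_iu_i(s)^2=D$. All entries of $Q^{(j)}$ are within $1$ of $\alpha$, so $\|y_a-\alpha e\|_2\le1$. Therefore
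\[
\textstyle\sum_iv_i(a)^2=y_a^\top\Gamma^{-1}y_a\le(2+8\sqrt D)^2\le100D .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:conceal}}\label{app:conceal}

\para{Level $0$.} Generate each reward as follows. With probability $2\omega_0$, output $(1+\theta_0(g)x_1x_2)/2$. Otherwise output a fair coin. Let $X$ be the set of groups at which the first option was used. Then $(\theta_0,Z_0,X)$ is concealing, and $\E|X|\le2\omega_0mt\le t^{-4}\ell_0$.

\para{Exposed labels.} Fix $j\in[J]$. Let $N_g$ be the number of level-$j$ queries at states of group $g$. If $N_g>m/4$, put $A_g=\emptyset$. Otherwise let $A_g$ be the set of main actions that, at level $j$, are queried at most $t^3$ times and never at a state of group $g$. At most $m/t^2$ actions are queried more than $t^3$ times, so $|A_g|\ge m/2$ in the second case.

Call the label $(g,i)$ \emph{exposed} if $a(g,i)\notin A_g$. These events are independent, and each has probability at most $\min\{1,\,t^{-2}+4N_g/m\}$. Let $X_j$ be the set of groups whose two labels are both exposed. Using $\min\{1,x+y\}^2\le2x^2+2y$,
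\begin{equation}\label{eq:exposed}
\E|X_j|\le2t^{-4}\ell_j+8t\le3t^{-4}\ell_j .
\end{equation}
We resolve a shared action in favor of an exposed label when there is one. Remaining ties are broken by a fixed order.

\para{Conditioning.} Let $(\theta,Z,X)$ be the triple for level $j-1$, and write $\ell=\ell_{j-1}$. Level $j$ is generated from $\theta_{j-1}$ and independent randomness. So using $(\theta,Z)$ in place of $(\theta_{j-1},Z_{j-1})$ changes the law of $(\theta_j,Z_j)$ by at most $5(j-1)/t$. We work in this modified experiment.

Call a level-$j$ query \emph{exposed} if its action belongs to an exposed label. Let $X'$ consist of $X$ and the groups of the next states of all exposed queries. The expected number of queries at labeled actions is at most $2\ell_jt$. By Markov's inequality and \eqref{eq:sizes},
\begin{equation}\label{eq:small}
\P\big(|X'|>\ell/t^3\big)\le t^3\big(3t^{-4}+2t\ell_j/\ell\big)\le4/t .
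\end{equation}
Let $\cF$ record $Z$, $X$, all signs $\xi(g,i)$, the exposed labels and their actions, the responses to exposed queries, and $\theta|_{X'}$. The likelihood of an exposed response depends on $\theta$ only through the group of its next state. It does not depend on the actions of unexposed labels. Given $\cF$, the coordinates of $\theta$ outside $X'$ are therefore uniform, the action of each unexposed label $(g,i)$ is uniform on $A_g$, and all of these variables are independent.

\para{Second moment.} Condition on $\cF$, and suppose that $|X'|\le\ell/t^3$. By the definition of $A_g$, the rewards of the remaining level-$j$ queries are the same as if the unexposed labels did not exist. The next state of such a query $q$ follows a tilt $\lambda_q$, which is zero unless its action belongs to an unexposed label. Let $\chi^2$ be the chi-square divergence of the joint law of these next states from the uniform law.

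Take two independent copies of $\theta$ and of the unexposed actions, and mark the second copy with primes. Put $\rho=\ell^{-1}\sum_g\theta(g)\theta'(g)$. Let $Y$ count the unexposed labels of the second copy whose action belongs to an unexposed label of the first. Each such action is queried at most $t^3$ times, so
\[
1+\chi^2=\E\prod_q(1+\lambda_q\lambda_q'\rho)\le\E\exp(Yt^3|\rho|).
\]
The variables $Y$ and $\rho$ are independent. Also $|\rho|\le t^{-3}+|\rho_0|$, where $\ell\rho_0$ is a sum of at most $\ell$ independent uniform signs. For $1\le y\le2\ell_j$, \eqref{eq:sizes} gives
\[
\E\exp(yt^3|\rho|)\le2\exp\Big(y+\frac{y^2t^6}{2\ell}\Big)\le2e^{2y}\le e^{3y}.
\]
The bound $e^{3y}$ also holds for $y=0$. Given the first copy, $Y$ is dominated by a binomial variable with $2\ell_j$ trials and success probability $4\ell_j/m$. For large $n$, \eqref{eq:sizes} now yields
\[
1+\chi^2\le\E e^{3Y}\le\exp(8e^3\ell_1^2/m)\le1+t^{-2}.
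\]
The conditional total variation distance from the uniform law is thus at most $1/t$.

\para{The new triple.} Let $Z'$ be the data obtained by replacing these next states with independent uniform states. The vector $\theta_j$ is determined by $\cF$. By \eqref{eq:small}, the law of $(\theta_j,Z')$ is therefore within $5(j-1)/t+5/t$ of the true law of $(\theta_j,Z_j)$.

The data $Z'$ and the set of exposed labels do not depend on the signs $\xi$ of unexposed labels. For $g\notin X_j$, the product $\theta_j(g)=-\xi(g,1)\xi(g,2)$ contains such a sign. Hence $(\theta_j,Z',X_j)$ is concealing. Together with \eqref{eq:exposed}, this completes the induction. \qed

\section{Proof of Lemma \ref{lem:stable} (Stability of Probes)}\label{app:stable}

By Cauchy--Schwarz, $\sum_i|u_i(s)|\le M$, $\sum_i|v_i(a)|\le M$ and $\sum_i|u_i'(s)v_i(a)|\le M$, where primes refer to $Q'$.

(a) The entries of $\mathrm{sig}(Q)$ are $\sigma_iu_i(s)/\sqrt M$ and $\sigma_iv_i(a)/\sqrt M$. Put $\zeta=\sqrt M\|\mathrm{sig}(Q)-\mathrm{sig}(Q')\|_\infty$. Then $\|\sigma_iu_i-\sigma_i'u_i'\|_\infty\le\zeta$ and $\|\sigma_iv_i-\sigma_i'v_i'\|_\infty\le\zeta$. Since $\sigma_i$ is the root mean square of $\sigma_iu_i$, also $|\sigma_i-\sigma_i'|\le\zeta$. Summing the identity
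\[
\sigma_iu_iv_i^\top-\sigma_i'u_i'v_i'^\top=(\sigma_iu_i-\sigma_i'u_i')v_i^\top+(\sigma_i'-\sigma_i)u_i'v_i^\top+u_i'(\sigma_iv_i-\sigma_i'v_i')^\top
\]
over $i$ gives $\|Q-Q'\|_\infty\le3M\zeta$.

(b) Put $D=Q-Q'$. Let $\Pi$ project each row of a matrix onto the span of the $v_i$, and let $\Pi'$ project each column onto the span of the $u_i'$. The hypothesis gives $\|Dv_i\|_\infty\le\sqrt M\zeta$, so $\|D\Pi\|_\infty\le M^{3/2}\zeta$. In the same way $\|\Pi'D\|_\infty\le M^{3/2}\zeta$. Since $Q(I-\Pi)=0$ and $\Pi'Q'=Q'$,
\[
D=D\Pi+\Pi'D(I-\Pi).
\]
Cauchy--Schwarz and Bessel's inequality give $\|X\Pi\|_\infty\le\sqrt M\|X\|_\infty$ for every matrix $X$. Hence $\|D\|_\infty\le(2+\sqrt M)M^{3/2}\zeta\le3M^2\zeta$. \qed

\section{Proof of Lemma \ref{lem:compress} (Compression of the Lists)}\label{app:compress}

We use Bernstein's inequality in the following form. Suppose that $N$ i.i.d.\ variables have variance at most $v$ and lie within $c$ of their mean. Then their average exceeds the mean by $x$ with probability at most $\exp(-Nx^2/(2v+2cx/3))$.

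If $\|w\|_\infty\le n$ and $\|w\|_1\le k$, this applies to $\hat T_h(w,f)$ with $v=4H^2nk$ and $c=4Hn$. For $0<\zeta\le H$ it gives
\begin{equation}\label{eq:bern}
\P\big(\hat T_h(w,f)-T_h(w,f)\ge k\zeta\big)\le\exp\Big(-\frac{kN\zeta^2}{11H^2n}\Big).
\end{equation}

We first cover the population backups, using Maurey's empirical method \cite{pisier}. The cover depends on the unknown MDP and is used only in the analysis.

\begin{lemma}\label{lem:cover}
Fix $h$ and $\eta_0\le\zeta\le B$. Consider the vectors $(T_h(w^Q_{i,x},f))_{x\in S\sqcup A}$ with $Q\in\cQ$, $i\in[d]$ and $\|f-V^*_{h^+}\|_\infty\le2B$. They have a $\zeta$-cover in $\|\cdot\|_\infty$ of log-size $O(dC\Lambda^2(B/\zeta)^2)$.
\end{lemma}

\begin{proof}
We cover the coordinates in $S$. Those in $A$ are handled in the same way, and we take the product of the two covers. Put $v=v_i/\sqrt M\in[-1,1]^A$ and $p(s,a,s')=|S|P_h(s'|s,a)\in[0,C]$. The coordinate at $s$ equals
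\[
(Q_h^*v)(s)+\E_{a,s'}\big[p(s,a,s')\,g(a,s')\big],\qquad g(a,s')=\gamma\,v(a)\,(f-V^*_{h^+})(s'),
\]
where $a$ and $s'$ are uniform and $|g|\le2B$.

The first term is bounded by $H$ and lies in a fixed space of dimension at most $d$. By the volume argument it has a $\zeta/2$-cover of size $(1+4H/\zeta)^d$.

For the second term, let $q=\lceil40C(B/\zeta)^2\log(2n)\rceil$. Draw $q$ independent uniform pairs $(a_l,s_l')$, each with a random sign $\varsigma_l$ of conditional mean $g(a_l,s_l')/(2B)$. Then $\frac{2B}q\sum_l\varsigma_lp(s,a_l,s_l')$ is an unbiased estimate of this term. Since $\E_{a,s'}p=1$, Bernstein's inequality applies with variance $4B^2C$ and $c=4BC$. The error at a given $s$ exceeds $\zeta/2$ with probability at most $1/n$. As $|S|<n$, some draw is accurate at every $s$. There are at most $(2n^2)^q$ possible draws, and each determines its estimate without reference to $g$.
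\end{proof}

We now prove Lemma~\ref{lem:compress}. Let $L_j=\max_h\log|\cL_h^j|$ and $\tau=8d\Lambda K^R$. For a batch of size $N_1$ and $\zeta=\eta_j$, the right side of \eqref{eq:bern} is at most $e^{-k\tau}$.

\para{Initial lists.} By maximality, $\cL_h^0$ contains a matrix within $\eta_0$ of $Q_h^*$. Signatures lie in $[-H,H]^{dn}$. By Lemma~\ref{lem:stable}(a), a cube of side $\eta_0/(3M^{3/2})$ contains the signature of at most one member of $\cL_h^0$. Hence $L_0\le dn\Lambda$.

\para{A good candidate remains.} Consider round $j$, and condition on all earlier batches. Suppose that each $\cL_h^j$ contains a matrix $Q_h^\circ$ within $\eta_j$ of $Q_h^*$. Then
\begin{equation}\label{eq:resid}
\|Q_h^\circ-r_h-\gamma P_hV_{Q^\circ_{h^+}}\|_\infty\le2\eta_j .
\end{equation}
By \eqref{eq:bern} with $k=1$, all of the $Q_h^\circ$ survive, except with probability $2Hdne^{-\tau}$. By maximality, $\cL_h^{j+1}$ then has a member within $\eta_{j+1}-\eta_j$ of $Q_h^\circ$, and so within $\eta_{j+1}$ of $Q_h^*$.

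\para{Few coordinates deviate.} Fix $h$, $Q\in\cL_h^j$, $Q'\in\cL_{h^+}^j$ and $i\in[d]$. Call $x\in S\sqcup A$ \emph{bad} if
\[
|\hat T_h(w^Q_{i,x},V_{Q'})-T_h(w^Q_{i,x},V_{Q'})|>\eta_j .
\]
If $k$ indices are bad, then some signed sum $w$ of their probes has $\hat T_h(w,V_{Q'})-T_h(w,V_{Q'})>k\eta_j$. Each pair $(s,a)$ lies in one row and one column, so $\|w\|_\infty\le n$. Also $\|w\|_1\le k$.

Take $k=\lceil4(L_j+\Lambda)/\tau\rceil$. By \eqref{eq:bern} and a union bound, the probability that some $(h,Q,Q',i)$ has $k$ bad indices is at most
\[
Hd\,e^{2L_j}(2n)^ke^{-k\tau}\le Hd\,e^{2L_j-k\tau/2}\le Hd\,e^{-2\Lambda}.
\]
Assume that this event does not occur.

\para{Counting survivors.} For each survivor $Q$, fix a matrix $Q'$ that witnesses its survival. Lists only shrink, so $\|V_{Q'}-V^*_{h^+}\|_\infty\le2B$. Encode $Q$ by recording, for each $i\in[d]$:
\begin{itemize}
\item a point of the $\eta_j$-cover of Lemma~\ref{lem:cover} within $\eta_j$ of $(T_h(w^Q_{i,x},V_{Q'}))_x$;
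\item the bad indices $x$, together with the values $\ip{w^Q_{i,x}}Q$ rounded to multiples of $\eta_j$.
\end{itemize}
For each $i$, the second item has at most $e^{(k-1)\Lambda}$ possibilities. At an index that is not bad, the signature is within $3\eta_j+\eta_j+\eta_j$ of the recorded cover point. So two survivors with the same code have signatures within $10\eta_j$ of each other. By Lemma~\ref{lem:stable}(a), their distance is at most $30M^{3/2}\eta_j\le\eta_{j+1}-\eta_j$. Hence $\cL_h^{j+1}$ has at most one member per code.

Since $d(k-1)\Lambda\le(L_j+\Lambda)/(2K^R)$, we obtain
\[
L_{j+1}\le\frac{L_j}{2K^R}+F\,K^{2(R-1-j)},\qquad F=c_1d^2C\Lambda^2(B/\eta_{R-1})^2,
\]
for an absolute constant $c_1\ge1$ that does not depend on $c_0$. Now $R\ge2$ and $K^{R^2}\ge n$. Unrolling the recursion gives $L_R\le L_0/n+2F\le3F$. Finally, $B/\eta_{R-1}=100M^2HK$, so $F=O(CM^9H^2\Lambda^2)$. The total failure probability is at most $R(2Hdne^{-\tau}+Hde^{-2\Lambda})\le e^{-\Lambda}$. \qed

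\section{Proof of Lemma \ref{lem:select} (Selection from Short Lists)}\label{app:select}

There are at most $2Hdn\,e^{3L_R}$ triples $(h,w,Q')$ with $w\in\cW_h$ and $Q'\in\cL^R_{h^+}$. By \eqref{eq:bern} and the choice of $N_2$, with probability at least $1-e^{-\Lambda}$ all of them satisfy $|\hat T_h(w,V_{Q'})-T_h(w,V_{Q'})|\le\beta$. Assume this.

Let $Q_h^\circ\in\cL_h^R$ be within $\eta$ of $Q_h^*$. By \eqref{eq:resid} with $j=R$, this sequence passes the test of Step~3. Let $(Q_h)$ be any sequence that passes. Put $D_h=Q_h-Q_h^\circ$ and $\Delta_h=V_{Q_h}-V_{Q_h^\circ}$. Subtracting the two Bellman residuals gives
\begin{equation}\label{eq:diff}
\big|\ip w{D_h-\gamma P_h\Delta_{h^+}}\big|\le4\eta\|w\|_1+2\beta\qquad\text{for all }w\in\cW_h .
\end{equation}

Let $z_h$ be the least $z\ge0$ with $\E_s(\Delta_h(s)-z)_+\le3\beta$. In the finite-horizon case $z_{H+1}=0$. By Assumption~\ref{asm:density}, entrywise,
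\begin{equation}\label{eq:push}
P_h\Delta_{h^+}\le z_{h^+}+3C\beta=z_{h^+}+3\eta .
\end{equation}
Suppose that $z_h>0$, so that $\E_s(\Delta_h(s)-z_h)_+=3\beta$. Let $w$ be the comparison weight of $(Q_h,Q_h^\circ)$ at threshold $z_h$. Then $\|w\|_1=\P_s(\Delta_h(s)>z_h)>0$. Since $D_h(s,\pi_{Q_h}(s))\ge\Delta_h(s)$, inequalities \eqref{eq:diff} and \eqref{eq:push} give
\[
3\beta+z_h\|w\|_1\le\ip w{D_h}\le(\gamma z_{h^+}+7\eta)\|w\|_1+2\beta .
\]
Thus $z_h\le\gamma z_{h^+}+7\eta$, and this also holds when $z_h=0$. In both the finite-horizon and the discounted case it follows that $z_h\le7H\eta$.

Inequality \eqref{eq:diff} is symmetric in the two sequences, so the same argument applies to $-\Delta_h$. By \eqref{eq:push} we conclude that $\|P_h\Delta_{h^+}\|_\infty\le10H\eta$. Then \eqref{eq:diff} gives $|\ip w{D_h}|\le16H\eta$ for every probe $w$ of $Q_h$ or of $Q_h^\circ$. By Lemma~\ref{lem:stable}(b),
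\[
\|Q_h-Q_h^*\|_\infty\le48M^2H\eta+\eta\le B/2 .
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:short}}\label{app:short}

We show that if $\|f-V^*_{h+1}\|_\infty\le\zeta\le H$, the subroutine of Section~\ref{sec:ME} returns a matrix $Q$ with $\|Q-Q_h^*\|_\infty\le60M^4\zeta$, with probability at least $1-\delta/H$.

Apply Hoeffding's inequality to the at most $2^n$ sign weights, and \eqref{eq:bern} to the probes of $\tilde Q$. With the stated probability, all of these statistics are within $\zeta$ of their means. Then $Q_h^*$ passes both tests, so an output exists. By bilinearity, every $X\in\cQ'$ satisfies
\[
|\ip{xy^\top}{X-\tilde Q}|\le4\zeta\|x\|_\infty\|y\|_\infty\qquad\text{for all }x\in\R^S,\ y\in\R^A .
\]

Let $y\in[-1,1]^A$. Write $y=y_1+y_2$, where $y_1$ is the projection onto the right singular vectors $\tilde v_i$ of $\tilde Q$. Then $\tilde Qy_2=0$ and $\|y_2\|_\infty\le2\sqrt M$. If $X\in\cQ'$ has left singular vectors $u_i$, then
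\[
Xy_2=\textstyle\sum_iu_i\,\ip{u_iy_2^\top}{X-\tilde Q},\qquad\text{so}\qquad\|Xy_2\|_\infty\le8M^2\zeta .
\]
Put $D=Q-Q_h^*$. The last bound gives $\|Dy_2\|_\infty\le16M^2\zeta$. The second test gives $\|D\tilde v_i\|_\infty\le4\sqrt M\zeta$, so $\|Dy_1\|_\infty\le4M\zeta$. Hence $|\ip wD|\le20M^2\zeta$ for every row probe $w$ of every matrix in $\cQ$. The same holds for column probes, by symmetry. Lemma~\ref{lem:stable}(b) now gives $\|D\|_\infty\le60M^4\zeta$.

For $h=H,\dots,1$, compute $Q_h$ by running the subroutine with $f=V_{Q_{h+1}}$ and $\zeta_h=\frac\eps{2H}(60M^4)^{-h}$, starting from $Q_{H+1}=0$. By induction, $\|Q_h-Q_h^*\|_\infty\le\zeta_{h-1}\le\eps/(2H)$ for all $h$. The number of samples is $\sum_h\tilde O(nH^2/\zeta_h^2)=\tilde O(nH^4(60M^4)^{2H}/\eps^2)$. \qed

\end{document}
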